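# Imitation dynamics in potential games on directed community networks: an exact criterion for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the connected community networks on which imitation converges in every potential population game. Como, Fagnani, and Zino proved convergence for undirected networks and left the directed case open. We associate with each network a *core*, computed in polynomial time by merging communities that always synchronize. If the core is undirected, then every imitation mechanism that has positive rates and favors higher rewards leads to the restricted Nash equilibria of every potential game. Otherwise, there are such a mechanism and a game with strictly concave potential, both depending on the network, for which an open set of initial states oscillates forever. For homophilous networks, the criterion is exact symmetry of the interaction matrix. We also consider the replicator and sigmoid mechanisms in a fixed two-action congestion game. A suitable network then produces small persistent oscillations whose amplitudes follow any prescribed smooth flow pointing into a ball, to any accuracy over successive time windows of prescribed length.

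## I. Introduction

Convergence in potential games is one of the most robust conclusions of evolutionary game theory. In a fully mixed population, the potential increases whenever players tend to copy more successful players, whatever the details of their rule [2], [3].

Como, Fagnani, and Zino [1] extended this conclusion to a population divided into communities. In their model, rewards depend on the whole population, while a network determines who observes whom. They characterized the equilibrium points on connected networks and proved convergence in potential games when the network is also undirected. Social influence is seldom reciprocal, and stability on directed networks is part of the first open problem listed in [1].

Related work treats communities of varying size [4], and shows that heterogeneous contact or adaptation rates can damp oscillations in cyclic games [5], [6]. Imitation is known to be chaotic in some congestion games in discrete time with large steps [7], [8]. In continuous time, arbitrary dynamics have been obtained by designing the interactions or the payoffs [9], [10]. These results do not say which networks preserve convergence.

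We answer this question for all connected networks. There are two main results.

1. Convergence holds for all potential games and all positive mechanisms that favor higher rewards if and only if the core of the network is undirected (Theorem 1). When it fails, it fails for a strictly concave potential and on an open set of initial states. Under homophily, any asymmetry suffices, however small (Corollary 1).
2. With a fixed two-action congestion game and a standard mechanism, the choice of the network can make the amplitudes of small oscillations approximate any smooth flow pointing into a ball (Theorem 2).

The main difficulty is the necessity in Theorem 1. On a directed network, two groups with different community compositions exchange a net mass of players even when their imitation rates are equal. This can lower the potential, but it also mixes the groups. We show that imitation can restore the differences in composition indefinitely, and that the only obstruction is the one removed in passing to the core.

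Some ideas are borrowed. The Lyapunov function on the core is that of [1]. Merging synchronous communities is an instance of the quotient construction for coupled cell networks [11]. Theorem 2 follows the general strategy of realizing vector fields on a large center subspace [12], together with approximation by filters and products in the spirit of [13].

Section II presents the model and defines the core. Section III states the criterion and proves its sufficiency, and Section IV proves its necessity. Section V treats the two-action game, and Section VI concludes. Technical lemmas are proved in the Appendix.

We write $\mathbf 1$ for the all-one vector, $e_h$ for the coordinate vectors, $u\circ v$ for the entrywise product, and $M_h$ for row $h$ of a matrix $M$. A vector is *positive* if all its entries are.

## II. Description of the model

### A. Games, networks, and mechanisms

**Population game.** Let $\mathcal A$ be a finite set of actions, $\mathcal Y$ the simplex over $\mathcal A$, and $r_i:\mathcal Y\to\mathbb R$ continuous rewards. A population state $y$ is a *restricted Nash equilibrium* if all actions in its support have the same reward. It is a *Nash equilibrium* if, in addition, no action has a larger reward. The set of restricted Nash equilibria is $\mathcal Y^\bullet$.

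The game is *potential* if $r_j-r_i=\partial_j\Phi-\partial_i\Phi$ for some $C^1$ function $\Phi$. If $\Phi$ is strictly concave on $\mathcal Y$, then $\mathcal Y^\bullet$ is finite and the Nash equilibrium is unique.

**Community network.** A network $\mathcal G=(\mathcal H,\eta,W)$ consists of a finite set of communities, a positive vector of sizes summing to one, and a nonnegative matrix with positive diagonal. It is *connected* if $W$ is irreducible, and *undirected* if $W=W^\top$. For $u,v\in\mathbb R^{\mathcal H}$, put
$$M_{hk}=W_{hk}\eta_k,\qquad \langle u\rangle=\eta^\top u,\qquad \Lambda(u,v)=\langle u\circ Mv\rangle .$$
We call $\langle u\rangle$ the *mass* of $u$. The form $\Lambda$ is symmetric exactly when $\mathcal G$ is undirected.

**Imitation mechanism.** A mechanism is a family of Lipschitz rates $f_{ij}:\mathcal Y\to[0,\infty)$. It is *positive* if no rate ever vanishes. As in [1], favoring higher rewards means the following.

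**Assumption 1.** $\operatorname{sgn}(f_{ij}-f_{ji})=\operatorname{sgn}(r_j-r_i)$ on $\mathcal Y$, for all $i,j$.

The replicator mechanism $f_{ij}=c+r_j$, with $c$ large enough, is positive and satisfies Assumption 1. So does the sigmoid mechanism $f_{ij}=1/(1+e^{-K(r_j-r_i)})$ with $K>0$.

Let $p_{ih}$ be the fraction of community $h$ playing $i$, which is $x_{ih}/\eta_h$ in the notation of [1]. We call $p_i\in\mathbb R^{\mathcal H}$ the *profile* of action $i$. The state space is $\mathcal X=\{p\ge0:\sum_ip_i=\mathbf 1\}$, and the imitation dynamics of [1] is
$$\dot p_i=\sum_{j}\big(f_{ji}(y)\,p_j\circ Mp_i-f_{ij}(y)\,p_i\circ Mp_j\big),\qquad y_i=\langle p_i\rangle. \tag{1}$$

### B. The core of a network

**Definition 1.** A *damped contrast* is a nonzero $b\in\mathbb R^{\mathcal H}$ with $b^\top\mathbf 1=0$ such that
$$\operatorname{diag}(b)M=b\alpha^\top-\beta b^\top \tag{2}$$
for some vectors $\alpha$ and $\beta\ge0$.

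Let $\mathcal K$ be the support of $b$. Equation (2) says that $\beta$ vanishes outside $\mathcal K$ and that
$$M_h=\alpha^\top-(\beta_h/b_h)\,b^\top,\qquad h\in\mathcal K. \tag{3}$$
The simplest example is $b=e_h-e_k$ when $M_h=M_k$.

By (3), if $u$ is constant on $\mathcal K$, so is $Mu$. The states whose profiles are constant on $\mathcal K$ therefore form an invariant set. On this set, (1) is the imitation dynamics of a smaller network. In that network, $\mathcal K$ is one community of size $\sum_{h\in\mathcal K}\eta_h$, and the rows and columns of $W$ are averaged over $\mathcal K$ with weights proportional to $\eta$. This merging preserves connectivity.

**Definition 2.** A *core* of $\mathcal G$ is a network obtained by repeatedly merging the support of a damped contrast until none is left. Its communities, viewed as subsets of $\mathcal H$, are called *cells*.

A core can be computed in polynomial time. Equal rows are merged directly. If the rows are distinct, (3) shows that a damped contrast is proportional to a difference of two rows. For each such candidate, the conditions on $(\alpha,\beta)$ are linear.

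## III. Convergence on directed community networks

**Theorem 1.** *Let $\mathcal G$ be a connected community network, and fix a core of $\mathcal G$.*

*(i) Suppose the core is undirected. For every potential game and every positive mechanism satisfying Assumption 1, every solution of (1) satisfies $\operatorname{dist}(y(t),\mathcal Y^\bullet)\to0$. If $\mathcal Y^\bullet$ is finite and $y(0)$ is fully supported, there is a Nash equilibrium $y^*$ such that $p_i(t)\to y_i^*\mathbf 1$ for all $i$.*

*(ii) Suppose the core is not undirected. Then there exist*

- *a game with smooth rewards, a strictly concave polynomial potential, and a fully supported Nash equilibrium, and*
- *a positive mechanism satisfying Assumption 1, with each $f_{ij}$ a function of $(r_i,r_j)$ alone,*

*such that $y(t)$ fails to converge from a nonempty open set of fully supported initial states. Moreover, (1) has a periodic solution along which $y$ is not constant.*

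In (ii) the set $\mathcal Y^\bullet$ is finite, so these solutions do not converge to it. The two conclusions therefore exclude each other, and either all cores of $\mathcal G$ are undirected or none is.

**Corollary 1.** *Let $\mathcal G$ be connected and homophilous, in the sense that $W_{hh}W_{kk}>W_{hk}W_{kh}$ for all $h\ne k$. Then $\operatorname{dist}(y(t),\mathcal Y^\bullet)\to0$ for all potential games, all mechanisms satisfying Assumption 1, and all initial states if and only if $W=W^\top$.*

*Proof.* Suppose $b$ is a damped contrast, and take $b_h>0>b_k$. By (3), $M_h-M_k=-cb^\top$ with $c\ge0$. Hence $W_{hh}\le W_{kh}$ and $W_{kk}\le W_{hk}$, contrary to homophily. So $\mathcal G$ is its own core, and Theorem 1(ii) gives necessity. Sufficiency follows from [1, Lemma 2], recalled below, and LaSalle's principle. ∎

**Example 1.** For two communities $h,k$, the core is undirected exactly when either $W_{hk}=W_{kh}$, or $M_h\mathbf 1=M_k\mathbf 1$ and $W_{hh}\le W_{kh}$.

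**Example 2.** If $W_{hk}=w_k$ depends only on the prestige of the observed community, the core is a single community. Convergence then holds even though $W$ may be far from symmetric.

The next lemma is proved in Appendix A. Let $D(p)$ be the largest difference $|p_{ih}-p_{ik}|$ with $h,k$ in the same cell.

**Lemma 1.** *For every positive mechanism there are $C,c>0$ such that all solutions satisfy $D(p(t))\le Ce^{-ct}D(p(0))$.*

Let $\bar p$ be the state of the core obtained by averaging $p$ over cells with weights $\eta$. It has the same population state as $p$. By Lemma 1, it solves the dynamics of the core up to an error $O(e^{-ct}D(p(0)))$.

*Proof of Theorem 1(i).* By [1, Lemma 2], the derivative of $\Phi$ on an undirected connected network is
$$\Gamma(p)=\tfrac12\sum_{i,j}\Lambda(p_i,p_j)(f_{ij}-f_{ji})(r_j-r_i)\ge0,$$
and it vanishes exactly when $y\in\mathcal Y^\bullet$. On $\mathcal G$ we thus have $\dot\Phi=\Gamma(\bar p)+O(e^{-ct})$. The function $\Gamma(\bar p(t))$ is integrable and uniformly continuous, so it tends to zero. This proves the first claim.

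If $\mathcal Y^\bullet$ is finite, $y(t)$ has a limit $y^*\in\mathcal Y^\bullet$. By Lemma 1, the $\omega$-limit set $\Omega$ can be viewed as a compact invariant set of the core. On $\Omega$, the rates between actions in the support of $y^*$ are constant and symmetric. The profiles of these actions are positive, by backward invariance and the inequality $\dot p_i\ge f_{\min}Mp_i-C'p_i$. Summing over these actions, the function $S=\sum_{i,h}\eta_hp_{ih}\log p_{ih}$ satisfies, on the core,
$$\dot S=-\tfrac14\sum_{i,j,h,k}f_{ij}\eta_hW_{hk}\eta_k\,(p_{ih}p_{jk}-p_{jh}p_{ik})\log\frac{p_{ih}p_{jk}}{p_{jh}p_{ik}} .$$
At a maximizer of $S$ over $\Omega$ we have $\dot S=0$, which forces $p_i=y_i^*\mathbf 1$ for all $i$. By Jensen's inequality, this state is also the unique minimizer of $S$ given $y=y^*$. So it is the only point of $\Omega$.

Suppose that some action $i$ earns more at $y^*$ than the actions in the support. Then $p_i(t)\to0$, and $a=\sum_jf_{ji}(y^*)y_j^*$ exceeds $a'=\sum_jf_{ij}(y^*)y_j^*$. On $\mathcal G$, choose a positive $w$ with $w^\top M=w^\top\operatorname{diag}(M\mathbf 1)$. By (1),
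$$\frac{d}{dt}w^\top p_i=(a-a'+o(1))\,w^\top Mp_i .$$
Since $p_i(t)\neq0$, this is eventually positive, a contradiction. ∎

## IV. Persistent oscillations when the core is directed

Until the last step of this section we work on the core. Thus $\mathcal G$ is connected, is not undirected, and has no damped contrast. We first treat the imitation rates as controls and build an attracting cycle. We then find a game and a mechanism that run this cycle autonomously.

### A. Sorting communities by imitation

We use four operations on lists of profiles.

- A *split* replaces $u$ by $(1-\lambda)u$ and $\lambda u$, where $0<\lambda<1$.
- A *merge* replaces $u$ and $v$ by $u+v$.
- A *transfer* of mass $m<\langle u\rangle$ from $u$ to $v$ follows $\dot v=-\dot u=u\circ Mv$ until $\langle v\rangle$ has grown by $m$.
- An *exchange* follows $\dot v=-\dot u=u\circ Mv-v\circ Mu$ until a prescribed mass has moved.

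A transfer is (1) with a single nonzero rate, and an exchange is (1) with $f_{ij}=f_{ji}=1$ for a single pair. Splits and merges will later be approximated by transfers.

Suppose $u,v$ are nonnegative and nonzero, and one of them is positive. Along the transfer flow, mass moves at speed $\Lambda(u,v)>0$, the vector $v$ becomes positive at once, and $u$ decays to zero. Positive vectors stay positive. Hence a transfer is well defined, smooth, and homogeneous in $(u,v,m)$.

Let $\Sigma$ be the set of positive vectors of mass one. A *recipe* applies a fixed finite sequence of splits, merges, and transfers to a single $q\in\Sigma$, and outputs one of the resulting vectors. Let $\mathcal F$ be the set of positive multiples of the maps defined by recipes. The mass $\langle F\rangle$ of $F\in\mathcal F$ does not depend on $q$.

By splitting $q$ first, one can produce small multiples of two outputs side by side. One can also merge everything except the output. This gives two properties.

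- **(R1)** $\mathcal F$ is a convex cone containing the identity. If $F\in\mathcal F$, then $\mathrm{id}-\varepsilon F\in\mathcal F$ for small $\varepsilon>0$.
- **(R2)** If $F,G\in\mathcal F$, then $\mathcal F$ contains $q\mapsto G(F(q)/\langle F\rangle)$ and both results of a transfer from $F(q)$ to $G(q)$.

Put $\mathcal C(q)=\{F(q):F\in\mathcal F\}$. Call a positive vector $q$ *generic* if the entries of $Mq$ are distinct. The rows of $M$ are distinct, so nongeneric vectors lie in finitely many hyperplanes, called *walls*. The walls cut the positive orthant into open *chambers*.

The following lemma, proved in Appendix B, says that recipes can correct errors in their input.

**Lemma 2.** *Let $\bar q\in\Sigma$ be generic. Then $\bar q$ is interior to $\mathcal C(\bar q)$. There is a neighborhood $U$ of $\bar q$ in $\Sigma$ on which every constant $u\in\mathcal C(\bar q)$ is a uniform limit of maps in $\mathcal F$ of mass $\langle u\rangle$.*

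The next lemma explains Definition 1.

**Lemma 3.** *There is an open ball $\mathcal B$ of positive vectors, centered at $\mathbf 1$, such that $\mathcal B\subseteq\mathcal C(\bar q)$ for every generic $\bar q\in\mathcal B\cap\Sigma$.*

*Proof.* Choose $\mathcal B$ so that it meets only walls through $\mathbf 1$. Every chamber meeting $\mathcal B$ then has $\mathbf 1$ in its closure. Let $\mathcal C$ be the closure of $\mathcal C(\bar q)$.

By (R2), continuity, and Lemma 2, every generic point of $\mathcal C$ is interior. So each chamber is either contained in $\mathcal C$ or disjoint from it. Being convex with nonempty interior, $\mathcal C$ is a finite union of closed chambers. It is therefore a polyhedral cone, and it contains $\mathbf 1$. It suffices to show that $\mathbf 1$ is interior, since then $\mathcal B\subseteq\operatorname{int}\mathcal C\subseteq\mathcal C(\bar q)$.

Write $\mathcal C=\{u\ge0:\ b^\top u\ge0\ \text{for all } b\in\mathcal N\}$, where $\mathcal N$ has one normal for each facet containing positive vectors. Fix $b\in\mathcal N$. Transfers between positive $u,v\in\mathcal C$ stay in $\mathcal C$ by (R2). Hence
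$$b^\top(u\circ Mv)\le0\ \text{ if } b^\top u=0,\qquad b^\top(u\circ Mv)\ge0\ \text{ if } b^\top v=0 .$$
The bilinear form with matrix $\operatorname{diag}(b)M$ thus vanishes on $b^\perp\times b^\perp$. So (2) holds for some $\alpha,\beta$, as yet with no sign condition. Taking $v$ interior in the first inequality gives
$$\beta^\top u\ge0\quad\text{for all positive } u\in\mathcal C\cap b^\perp. \tag{4}$$
By (3), two rows indexed by the support of $b$ differ by a nonzero multiple of $b^\top$. Therefore the supports of two different members of $\mathcal N$ share at most one community.

Suppose that $b^\top\mathbf 1=0$ for some $b\in\mathcal N$, with support $\mathcal K$. We claim that every positive $u\in b^\perp$ agrees on $\mathcal K$ with a positive vector of $\mathcal C$. If $|\mathcal K|=2$, a multiple of $\mathbf 1$ will do.

If $|\mathcal K|\ge3$, link two communities whenever both lie in the support of some member of $\mathcal N\setminus\{b\}$. No path of links joins distinct members of $\mathcal K$. Otherwise take a shortest such path, from $h$ to $k$, using normals $b^1,\dots,b^n$. Then $b^\top$, being a multiple of $M_h-M_k$, is a combination of the $(b^t)^\top$. So a third community $l\in\mathcal K$ lies in the support of some $b^t$. If $t<n$, there is a shorter path from $h$ to $l$. If $t=n$, two supports share both $k$ and $l$. Both cases are impossible.

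We may therefore extend $u$ from $\mathcal K$ to a positive vector that is constant on each linked component. Since $\mathbf 1\in\mathcal C$, the extension satisfies all the other constraints. This proves the claim.

As $\beta$ vanishes outside $\mathcal K$, inequality (4) now holds for all nonnegative $u\in b^\perp$. Taking $u=e_h/b_h-e_k/b_k$ gives $\beta_h/b_h\ge\beta_k/b_k$ whenever $b_h>0>b_k$. Hence $\beta-tb\ge0$ for some real $t$. Equation (2) is unchanged if $(\alpha,\beta)$ is replaced by $(\alpha-tb,\beta-tb)$. So $b$ is a damped contrast, a contradiction. ∎

### B. An attracting circuit

A *circuit* is a finite sequence of transfers and exchanges, between specified actions and with specified masses, that returns the population state to its initial value. It traces a closed polygon in $\mathcal Y$ that does not depend on the profiles.

The actions will be divided into two teams $\mathcal A^+$ and $\mathcal A^-$, each with a distinguished *home* action. Put $P=\sum_{i\in\mathcal A^+}p_i$. As affine coordinates on $\mathcal Y$ we use the vector $\xi$ of masses of the non-home actions, and $\zeta=\langle P\rangle-\text{const}$.

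**Proposition 1.** *There are two teams, a vector $\bar P$, a radius $\varrho>0$, and a circuit in the interior of $\mathcal Y$, based at a state $\bar y$, with the following properties.*

*(a) The set $\mathcal T_0=\{p\in\mathcal X:\ y=\bar y,\ \|P-\bar P\|\le\varrho\}$ is nonempty. From each of its states, every step moves mass at positive speed, endpoints included, and the final state has $\|P-\bar P\|<\varrho$.*

*(b) There are exactly two exchanges. They use the same pair of actions, and each crosses $\zeta=0$. During transfers, $\zeta\neq0$. Transfers between teams decrease $|\zeta|$, and different transfers within teams occur at different values of $\zeta$.*

*(c) The polygon is simple.*

*(d) There is a run of consecutive edges that uses every coordinate axis. Each edge of the run is parallel to an axis and is followed by an edge parallel to a different axis.*

*Proof. Step 1: an ideal cycle.* Choose generic $\bar q^\pm=\mathbf 1\pm w$ in $\mathcal B\cap\Sigma$, and put $\bar P=\bar q^+/2$. Let $U^\pm$ be the neighborhoods from Lemma 2. Choose $\varrho$ so that the normalizations of $P$ and $\mathbf 1-P$ lie in $U^+$ and $U^-$ whenever $\|P-\bar P\|\le2\varrho$.

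Call $P$ and $\mathbf 1-P$ the *pools* of the two teams. Fix $u$ in the cone over $\mathcal B$ and $\varepsilon>0$. By Lemmas 2 and 3, for all small $m$, either team can produce from its pool a vector of mass $m\langle u\rangle$ within $m\varepsilon$ of $mu$. By-products are merged back into the pool.

Since $\Lambda$ is not symmetric, there are $u,v\in\mathcal B$ with $\Lambda(u,v)>\Lambda(v,u)$. A short exchange moves a vector $\Delta$ from $u$ to $v$, and mass moves at positive speed throughout. Rescale $u$ and $v$ by a common factor so that $\langle\Delta\rangle=4$.

Starting with $\langle P\rangle=1/2$ and $\|P-\bar P\|\le\varrho$, perform four stages.

1. Team $+$ produces $mv$ and team $-$ produces $mu$, up to the error above. They exchange mass $4m$, and each merges its result into its pool.
2. Team $+$ splits off mass $2m$, which is merged into the pool of team $-$.
3. Stage 1 is repeated with the teams interchanged.
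4. Team $-$ produces approximately $2m\bar q^+$, which is merged into the pool of team $+$.

The increments of $P$ are $m\Delta$, $-4mP$, $-m\Delta$, and $4m\bar P$, up to errors $O(m\varepsilon+m^2)$. So the final value $P'$ has mass $1/2$ and
$$P'-\bar P=(1-4m)(P-\bar P)+O(m\varepsilon+m^2).$$
Choosing $\varepsilon$ and then $m$ small gives $\|P'-\bar P\|\le(1-m)\varrho$. The coordinate $\zeta=\langle P\rangle-\frac12-m$ takes the successive values $-m,\ 3m,\ m,\ -3m,\ -m$.

*Step 2: implementation.* Store each vector in an action of its team. The pools are stored in the homes, and the vectors to be exchanged in one fixed action per team. Provide enough vacant actions, including one, the *flag*, that is not yet used. Add mass $\mu>0$ to every non-home action at the expense of its home, and let $\bar y$ be the resulting initial population state. In $\mathcal T_0$, the home profiles are within $O(\mu)$ of $P$ and $\mathbf 1-P$.

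A merge is implemented by transferring the whole nominal mass, which leaves mass $\mu$ behind. A split is implemented by the following lemma, proved in Appendix C.

**Lemma 4.** *Let $q$ range over a compact set of positive vectors of equal mass, and let $\lambda\in(0,1)$ and $\varepsilon'>0$. There are $\delta>0$ and a fixed sequence of transfers among four actions whose net effect on masses is to move $\lambda\langle q\rangle$ from the first to the second. The sequence takes any nonzero nonnegative profiles within $\delta$ of $(q,0,0,0)$ to within $\varepsilon'$ of $((1-\lambda)q,\lambda q,0,0)$.*

Choose the tolerances backward from the last operation, and choose $\mu$ last. This gives an interior circuit satisfying (a), along which the home profiles stay positive.

*Step 3: small modifications.* The two exchanges separate the polygon into an arc with $\zeta>0$ and an arc with $\zeta<0$. For small $\tau>0$, insert the following transfers, in this order.

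- At each end of the positive arc, the flag receives $\tau$ from its home. At each end of the negative arc, it gives $\tau$ to its home.
- At an inner vertex of the positive arc, each non-home action in turn receives $\tau/2$ from its home and returns it.
- Between any two consecutive edges of an arc, a transfer between the two homes decreases $|\zeta|$. These transfers total $\tau$ on each arc.

The circuit remains closed. Each new transfer involves a home and changes the state by $O(\tau)$, so (a) persists for small $\tau$. Properties (b) and (d) hold by construction.

Along each arc, $|\zeta|$ is nonincreasing and each level contains at most one edge, so the arc is simple. The two arcs are disjoint by the sign of $\zeta$. The flag has mass $\mu-\tau$ on one exchange and $\mu+\tau$ on the other. Everywhere else its mass lies strictly between these values. This proves (c). ∎

### C. The game and the mechanism

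*Proof of Theorem 1(ii).* Let $y^*$ be the point with $\zeta=0$ on the first exchange. Number the vertices $y^1,\dots,y^S$ in the order in which they follow $y^*$. Edge $s$ ends at $y^s$, and edge indices are taken modulo $S$.

*Step 1: the potential.* Put
$$\Phi=-\|\xi-\xi^*(\zeta)\|^2-L\zeta^2,$$
where $\xi^*$ is an interpolating polynomial with the following values. At $\zeta=0$, it equals the $\xi$-coordinate of $y^*$. At the level of a within-team edge from $\xi'$ to $\xi''$, it equals $2\xi''-\xi'$. These conditions are consistent by (b).

The derivative of $\Phi$ is positive along each closed within-team edge. By (b), for large $L$ the same holds along transfers between teams. For large $L$, the Hessian is also negative definite on $\mathcal Y$. The maximizer of $\Phi$ is the interior point $y^*$.

Fix $c>0$ such that $\partial_j\Phi-\partial_i\Phi>2c$ on every closed edge that is a transfer from $i$ to $j$. Let $I$ be a short segment of edge $1$ around $y^*$, on whose closure all differences $|\partial_j\Phi-\partial_i\Phi|$ are smaller than $c$.

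*Step 2: a switched system.* By (c), consecutive edges are not opposite. So there are linear forms $\nu_s$ that are positive on the directions of edges $s$ and $s+1$. Consider the system that follows the flow of step $s$ until $\nu_s(y-y^s)=0$, and then passes to step $s+1$.

Each step projects the deviation of $y$ from the polygon onto $\ker\nu_s$, along edge $s$. On the run in (d), $\nu_s$ can be chosen arbitrarily close to plus or minus the coordinate of edge $s$. In the limit, the projections of the run erase every coordinate. We can therefore choose the $\nu_s$ so that one lap at least halves the deviation.

Let $\bar\nu$ be the form at the vertex $\bar y$, and put
$$\mathcal T=\{p\in\mathcal X:\ \bar\nu(y-\bar y)=0,\ \|y-\bar y\|\le\varrho',\ \|P-\bar P\|\le\varrho\}.$$
These compact convex sets decrease to $\mathcal T_0$ as $\varrho'\to0$. By (a), for small $\varrho'$ one lap maps $\mathcal T$ into itself, with both inequalities strict.

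*Step 3: rewards and rates.* Since the polygon is simple, there is a smooth $\theta:\mathcal Y\to\mathbb R$ that equals $s+\nu_s(y-y^s)$ near $y^s$ and has positive derivative along the polygon outside $I$. To construct it, prescribe such a function on each edge, extend it locally, and use a partition of unity. For small $\epsilon>0$, put
$$r_i=\partial_i\Phi+\epsilon^{-2}\theta .$$
This game has potential $\Phi$, and $\epsilon^2r_i=\theta+O(\epsilon^2)$.

Let $\chi$ and $\psi_s$ be Lipschitz cutoffs with values in $[0,1]$. We take $\chi=0$ below $c$ and $\chi=1$ above $2c$. We take $\psi_s=1$ within distance $\epsilon$ of $[s-1,s]$ and $\psi_s=0$ beyond distance $2\epsilon$. Let $E_{ij}=1$ if $\{i,j\}$ is the exchanging pair, and $E_{ij}=0$ otherwise. Define
$$f_{ij}=\epsilon^2\big(1+\max\{r_j-r_i,0\}\big)+\epsilon E_{ij}+\chi(r_j-r_i)\sum_{s:\,i\to j}\psi_s(\epsilon^2r_i), \tag{5}$$
where the sum is over the transfers from $i$ to $j$. This mechanism is positive and Lipschitz, depends only on $(r_i,r_j)$, and satisfies Assumption 1.

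*Step 4: trapping.* Fix a thin neighborhood of the polygon, independent of $\epsilon$. Take $\varrho'$ so small that the switched trajectories from $\mathcal T$ stay well inside it. Near $I$, the last term of (5) vanishes because of $\chi$. Elsewhere in the neighborhood, the term of transfer $s$ equals one when $\theta\in[s-1,s]$, and vanishes when $\theta$ is farther than $3\epsilon$ from that interval.

Change time by dividing the vector field (1) by $\epsilon$ plus the sum of all transfer terms. Near vertex $s$, in the layer $|\theta-s|\le3\epsilon$, the result is a convex combination of the fields of steps $s$ and $s+1$, up to $O(\epsilon)$. Outside these layers, it is the field of the current step, up to $O(\epsilon)$.

By (a) and the choice of $\nu_s$, both adjacent fields increase $\theta$ at a uniformly positive speed near the switching states. Each layer is therefore crossed in time $O(\epsilon)$. By Gronwall's inequality between layers, the lap map of (1) is continuous on $\mathcal T$ and converges uniformly to that of the switched system. Fix $\epsilon$ so small that it maps $\mathcal T$ into itself with both inequalities strict. Brouwer's theorem gives a periodic solution, which is also a solution on the original network.

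*Step 5: the original network.* By compactness and transversality, there is $\delta>0$ with the following property. Any curve of core states that starts within $\delta$ of $\mathcal T$ and solves (1) up to an error $\delta$ follows the polygon for one lap and then enters $\mathcal T$. Such a curve therefore makes infinitely many laps.

By Lemma 1, this applies to $\bar p(t)$ whenever $\operatorname{dist}(\bar p(0),\mathcal T)$ and $D(p(0))$ are small enough. These conditions define a nonempty open set of fully supported states from which $y(t)$ does not converge. ∎

**Remark 1.** The game, its number of actions, and the mechanism (5) depend on the network. We do not claim that (5) satisfies the additional condition on ties in [1, Assumption 2], which the convergence theorem [1, Theorem 2] does not require.

## V. Directed networks in a fixed two-action game

We now fix the game and the mechanism, and vary only the network. Let $\mathcal A=\{0,1\}$, and write $y=y_1$, $p=p_1$, and $g=f_{01}-f_{10}$. Then (1) becomes
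$$\dot p_h=f_{10}(y)\sum_kM_{hk}(p_k-p_h)+g(y)(1-p_h)(Mp)_h . \tag{6}$$

**Example 3.** Consider the congestion game $r_i=1-y_i$ with the replicator mechanism $f_{ij}=\frac12+r_j$. Take three communities with $M_{11}=99$ and $M_{22}=M_{33}=M_{13}=M_{21}=M_{32}=1$, all other entries being zero. As $\eta\to(0,0,1)$, the characteristic polynomial at the equilibrium $p=\mathbf 1/2$ tends to $s^3+4s^2+6s+52$. Since $4\cdot6<52$, this polynomial has two roots with positive real part. The equilibrium is therefore unstable for $\eta$ near $(0,0,1)$.

The next theorem applies to this game with either the replicator or the sigmoid mechanism.

**Theorem 2.** *Let $f_{01},f_{10}$ be positive and $C^1$, with $g(y^*)=0>g'(y^*)$ for some $y^*\in(0,1)$. Let $B\subset(0,\infty)^n$ be a closed ball. Let $X$ be a smooth vector field on $\mathbb R^n$ pointing strictly inward on $\partial B$, with flow $\phi_t$.*

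*For all $T,\varepsilon>0$ there exist a connected network, a compact set $\mathcal T\subset\mathcal X$ with nonempty interior, constants $\tau,C>0$, and affine functions $z_1,\dots,z_n:\mathcal X\to\mathbb C$ with the following properties. The map $\rho=(|z_1|,\dots,|z_n|)$ sends $\mathcal T$ onto $B$. Every solution with $p(0)\in\mathcal T$ has $p(\tau T)\in\mathcal T$ and, for $0\le t\le T$,*
$$\|\rho(p(\tau t))-\phi_t(\rho(p(0)))\|<\varepsilon,\qquad \Big|C\big(y(\tau t)-y^*\big)-\sum_k\operatorname{Re}z_k(p(\tau t))\Big|<\varepsilon .$$

Since solutions return to $\mathcal T$, these estimates hold on every successive window. The population state is thus approximately a sum of $n$ small oscillations whose amplitudes follow $X$.

*Proof. Step 1: a linear system.* Fix rationally independent $\omega_1,\dots,\omega_n>0$, and put $N=2n+1$. Define $c_0,\dots,c_N$ by
$$1+\frac{c_0}{s}+\sum_{j=1}^Nc_j\Big(\frac{b}{s+b}\Big)^j=\frac{(s+b')(s+1)\prod_k(s^2+\omega_k^2)}{s(s+b)^N}. \tag{7}$$
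The polynomial $(s+1)\prod_k(s^2+\omega_k^2)$ has positive coefficients. For small $b>0$, so does its expansion in powers of $s+b$. Hence all $c_j$ are positive when $0<b'\ll b\ll1$.

For a bounded input $R$, consider
$$\dot w_0=-c_0Y,\quad \dot w_1=-b(Y+w_1),\quad \dot w_j=b(w_{j-1}-w_j)\ \ (2\le j\le N),\quad Y=w_0+\sum_{j=1}^Nc_jw_j+\delta R. \tag{8}$$
Its eigenvalues are the roots of the numerator in (7). The transfer function from $\delta R$ to $Y$ is the reciprocal of (7), and it has nonzero residues at all these roots. So in suitable linear coordinates $(z,\sigma)\in\mathbb C^n\times\mathbb R^2$,
$$\dot z_k=\mathrm i\omega_kz_k+\delta\gamma_kR,\quad \dot\sigma_1=-\sigma_1+O(\delta),\quad \dot\sigma_2=-b'\sigma_2+O(\delta),$$
where $\gamma_k\ne0$ and $Y=\sum_k(z_k+\bar z_k)+\sigma_1+\sigma_2+\delta R$.

*Step 2: a nonlinear input.* Let $B'\subset(0,\infty)^n$ be a slightly larger closed ball than $B$, and put $\bar Y=\varepsilon+\max_{B'}2\sum_k\rho_k$. A *cascade* is a finite sequence of units $h=1,2,\dots$, with states $p_h\in[0,1]$, satisfying
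$$\dot p_h=\sum_{0\le k<h}b_{hk}(p_k-p_h)-a_hYp_h(1-p_h),\qquad R=\sum_hd_h(p_h-y^*). \tag{9}$$
Here $p_0=y^*$, all parameters are nonnegative, and $a_h\bar Y<\sum_kb_{hk}$.

The last condition makes each unit contracting, given its predecessors. Suppose $Y=\sum_k(z_k+\bar z_k)$, with $\dot z_k=\mathrm i\omega_kz_k$ and $\rho\in B'$. Then all solutions of (9) approach, uniformly, a steady response that is a continuous function of $z$. Let $\hat R_k(\rho)$ be the average of $R\bar z_k/\rho_k$ over the phases of $z$, for this response. Appendix D proves the following.

**Lemma 5.** *The maps $\hat R=(\hat R_1,\dots,\hat R_n)$ arising from cascades are dense in $C(B',\mathbb C^n)$.*

Choose a cascade for which $\operatorname{Re}(\gamma_k\hat R_k)$ is uniformly close to $X_k$ for every $k$, and couple (8) with (9).

*Step 3: averaging.* Let $\mathcal T$ be defined by $\rho\in B$, $|\sigma_1|,|\sigma_2|\le\varepsilon/2$, and $p_h\in[0,1]$. For small $\delta$, the bounds on $\sigma$ are strictly forward invariant. Moreover,
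$$\dot\rho_k=\delta\operatorname{Re}(\gamma_kR\bar z_k)/\rho_k .$$
When $\delta=0$, the variable $\sigma$ decays and the cascade approaches its steady response. By unique ergodicity of the rotation, time averages of $R\bar z_k/\rho_k$ then converge uniformly to $\hat R_k(\rho)$.

Taking a long window $L$ and then $\delta$ small, we obtain
$$\rho(t+L)-\rho(t)=\delta L\,\big(X(\rho(t))+e\big)$$
as long as $\rho$ stays in $B'$, where $e$ can be made uniformly as small as desired. This is a perturbed Euler scheme for $X$. Since $\phi_T(B)\subset\operatorname{int}B$, the conclusions hold with strict margins for the coupled system. Here $\tau=1/\delta$, and $Y/2$ stands in place of $C(y-y^*)$.

*Step 4: the network.* Put $\kappa=-g'(y^*)$, $\kappa'=\kappa y^*(1-y^*)$, and $f^*=f_{10}(y^*)$. For small $\lambda>0$, use the following communities and state variables.

| Community | Size | State | Diagonal entry of $M$ | Other entries in its row |
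|---|---|---|---|---|
| bulk | remaining mass | $y^*+\lambda^2w_0$ | $c_0/\kappa'$ | $\lambda^3$ to all others |
| chain $1$ | $\lambda c_1$ | $y^*+\lambda w_1$ | $b/(\kappa'\lambda)$ | $b/f^*$ to the bulk |
| chain $j\ge2$ | $\lambda c_j$ | $y^*+\lambda w_j$ | $1$ | $b/f^*$ to chain $j-1$ |
| unit $h$ | $\lambda^2\delta d_h+\lambda^3$ | $p_h$ | $1+a_h/(\kappa\lambda^2)$ | $b_{hk}/f^*$ to unit $k$, the bulk being unit $0$ |

The network with $W_{hk}=M_{hk}/\eta_k$ is connected and has positive diagonal. We have $y=y^*+\lambda^2(Y+O(\lambda))$ and $g(y)=-\kappa\lambda^2(Y+o(1))$. Substitution shows that, in these variables, (6) converges to (8)–(9) uniformly on compact sets as $\lambda\to0$. Continuous dependence on $[0,T/\delta]$ completes the proof, with $C=1/(2\lambda^2)$. ∎

## VI. Conclusion

A connected community network guarantees convergence for all potential games and all positive mechanisms satisfying Assumption 1 exactly when its core is undirected. Under homophily, the symmetry assumed in [1] is therefore necessary. Even with a standard mechanism and a two-action congestion game, directed networks can sustain small oscillations with essentially arbitrary amplitude dynamics.

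Three questions remain open. The first is the criterion for networks that are not connected. The second is the criterion for a single fixed mechanism, such as the replicator. The third is whether the number of actions in Theorem 1(ii) can be bounded independently of the network.

## Appendix

### A. Proof of Lemma 1

Suppose that $v(t)\in\mathbb R^{\mathcal A}$ has zero sum and satisfies
$$\dot v_i=\sum_j(v_jQ_{ji}-v_iQ_{ij})+e_i,\qquad Q_{ij}\ge c_j\ge0,\qquad \sum_jc_j=c_0 . \tag{10}$$
The part $c_j$ of the rates contributes $-c_0v$, and the rest is a Markov generator. Hence $\frac d{dt}\|v\|_1\le-c_0\|v\|_1+\|e\|_1$, which is Doeblin's estimate.

Let $b$ be a damped contrast with support $\mathcal K$. By (3), $\alpha^\top$ is a convex combination of two rows of $M$, so $\alpha\ge0$ and $\alpha^\top\mathbf 1>0$. Put $v_i=b^\top p_i$, so that $\sum_iv_i=0$. By (2),
$$b^\top(p_i\circ Mp_j)=v_i\,\alpha^\top p_j-v_j\,\beta^\top p_i .$$
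Thus (10) holds with $Q_{ij}=f_{ij}\alpha^\top p_j+f_{ji}\beta^\top p_j$. We may take $c_j=f_{\min}\alpha^\top p_j$, so that $c_0=f_{\min}\alpha^\top\mathbf 1>0$.

For $h,k\in\mathcal K$, equation (3) shows that the differences $p_{ih}-p_{ik}$ also satisfy (10), with $Q_{ij}=f_{ij}\alpha^\top p_j$ and $e=O(\|v\|_1)$. So both $v$ and these differences are $O(e^{-ct}D(p(0)))$ for some $c>0$.

The same argument applies, with a smaller $c$, if (1) holds only up to an error $O(e^{-ct}D(p(0)))$. The state averaged over $\mathcal K$ solves the merged dynamics up to such an error. Induction on the number of merges completes the proof. ∎

### B. Proof of Lemma 2

By a *jet* we mean the value and first derivative at $\bar q$ of a map on $\Sigma$. Let $\mathcal J$ be the linear span of the jets of maps in $\mathcal F$. It is finite dimensional, hence closed. We first show that it contains all constants.

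Put $Z(q)=Mq$ and $z=M\bar q$, and order the communities so that $z_1>z_2>\dots>0$. Define
$$\Psi F=\frac{F\circ Z}{\langle F\circ Z\rangle},$$
where $\circ$ is still the entrywise product. A transfer of mass $m$ from $F(q)$ to $q$ yields $q+m\Psi F(q)+O(m^2)$. By (R2), $\Psi$ sends jets of maps in $\mathcal F$ into $\mathcal J$. These jets form a convex cone with nonempty interior in $\mathcal J$, and $\Psi$ acts rationally on jets. Hence $\Psi F\in\mathcal J$ for every $F\in\mathcal J$ whose denominator is nonzero at $\bar q$.

We prove by induction on $h$ that $\mathcal J$ contains a jet $F$ whose coordinates before $h$ are zero jets and whose other coordinates have positive values. For $h=1$, take the identity. Put $\hat e_h=e_h/\eta_h$. Given such an $F$, we have, with entrywise powers,
$$\Psi^kF=\frac{F\circ Z^k}{\langle F\circ Z^k\rangle}\longrightarrow\hat e_h$$
as jets. So the constant $\hat e_h$ belongs to $\mathcal J$.

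If $h<|\mathcal H|$, subtract a multiple of $\hat e_h$ from $F$ to obtain $\tilde F=\ell\hat e_h+G\in\mathcal J$. Here $\ell$ is a scalar jet with value zero, and $G$ consists of the coordinates after $h$. Put $t_k=z_h^k/\langle G(\bar q)\circ z^k\rangle$, which tends to infinity. Since $\ell^2=0$ as a jet,
$$\Psi^k\tilde F=\frac{t_k\ell\hat e_h+\Psi^kG}{1+t_k\ell}=\Psi^kG+t_k\ell\,(\hat e_h-\Psi^kG).$$
Also $\Psi^kG\to\hat e_{h+1}$. Dividing by $t_k$ and taking the limit gives $\ell(\hat e_h-\hat e_{h+1})\in\mathcal J$. Subtracting this from $\tilde F$ gives $G+\ell\hat e_{h+1}\in\mathcal J$, which completes the induction. So $\mathcal J$ contains all constants.

By (R1), $\mathrm{id}+\varepsilon V\in\mathcal F$ for every $V\in\mathcal F-\mathcal F$ and small $\varepsilon>0$. Since $V(\bar q)$ is arbitrary and $\mathcal C(\bar q)$ is convex, $\bar q$ is interior to $\mathcal C(\bar q)$.

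Finally, choose $V$ with the jet of $q\mapsto\bar q-q$. Its mass is constant, hence zero. Then $F=\mathrm{id}+\varepsilon V$ maps $\Sigma$ into itself, fixes $\bar q$, and has derivative $(1-\varepsilon)I$ there. Its iterates $F_k$ converge to $\bar q$ uniformly on a neighborhood $U$. If $u=G(\bar q)$ with $G\in\mathcal F$, the maps $q\mapsto G(F_k(q))$ lie in $\mathcal F$, have mass $\langle u\rangle$, and converge to $u$ uniformly on $U$. ∎

### C. Proof of Lemma 4

By homogeneity, assume $\langle q\rangle=1$. Fix a small $\gamma\in(0,1-\lambda)$, and put $\lambda'=1-\gamma-\lambda$. Repeat the following $N$ times:

- transfer mass $\lambda/N$ from action 1 to action 4, and then from 4 to 2;
- transfer mass $\lambda'/N$ from action 1 to action 4, and then from 4 to 3.

At the end, transfer mass $\lambda'$ from 3 to 1. The net effect on masses is as stated.

For positive $u$, let $\pi(u)$ be the Perron vector of $\operatorname{diag}(u)M$ with mass one. It is smooth in $u$. The Perron root is at least $\max_hu_hM_{hh}$, so $\pi(u)\le C_\gamma u$ when $\langle u\rangle\ge\gamma$. The solutions of $\dot u=-\pi(u)$ with $u(0)=q$ therefore stay in a compact set of positive vectors until time $1-\gamma$.

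Let $N\to\infty$ and $N\delta\to0$. During a transfer from 1 to 4, we have $\dot p_4=\operatorname{diag}(p_1)Mp_4$, and $p_1$ changes by $O(1/N)$. The mass of $p_4$ grows from $O(\delta)$ to order $1/N$, so the duration of the transfer tends to infinity. Apply the Perron–Frobenius theorem on a final time interval of large fixed length. It shows that $p_4/\langle p_4\rangle=\pi(p_1)+o(1)$ at the end of the transfer. This holds uniformly in the initial $p_4$, and for $p_1$ in a compact set of positive vectors.

Thus $p_1$ follows a convergent Euler scheme for $\dot u=-\pi(u)$. In each round, the two batches have the same composition up to $o(1)$. Action 2 therefore receives the fraction $\lambda/(1-\gamma)$ of everything that leaves action 1, up to $o(1)$. What leaves action 1 is $q+O(\gamma)+o(1)$.

Hence the final profile of action 2 is $\lambda q+O(\gamma)+o(1)$. Actions 3 and 4 end with mass $O(\delta)$, and action 1 holds the rest. Choosing $\gamma$, then $N$, and then $\delta$ proves the lemma. ∎

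### D. Proof of Lemma 5

Let $\mathcal R$ be the closure of the set of maps $\hat R$. Cascades can be placed side by side, so $\mathcal R$ is a convex cone. Write $G_b=(b+\partial_t)^{-1}$, where $\partial_t$ is the derivative along the rotation of $z$.

Append a unit with $a_h=0$ and with links proportional to the output weights, of total weight $b$. Reading the output from this unit replaces $R$ by $bG_bR$, which multiplies $\hat R_k$ by $b/(b+\mathrm i\omega_k)$. A chain of $l$ such units with $b=l/t$ approximates the multipliers $e^{-\mathrm i\omega_kt}$ as $l\to\infty$. By Kronecker's theorem, these are dense in the torus as $t>0$ varies. Hence $\mathcal R$ is a complex vector space.

Let $\mathcal E$ be the closed complex span of the steady responses $q_h=p_h-y^*$ of all units, in the uniform norm. It suffices to show that $\mathcal E$ contains all monomials
$$z_k\prod_l|z_l|^{2n_l}. \tag{11}$$
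Indeed, $\mathcal R$ then contains $e_k\rho_k\prod_l\rho_l^{2n_l}$, and the Weierstrass theorem applies.

In a cascade, call a nonempty set of units *active*, and set the other gains $a_h$ to zero. The steady responses solve
$$q_h=G_{b_h}\Big[\sum_kb_{hk}q_k-a_hY\big(y^*(1-y^*)+(1-2y^*)q_h-q_h^2\big)\Big],\qquad b_h=\sum_kb_{hk}.$$
By the implicit function theorem, they depend smoothly on the active gains near zero. Differentiate $q_h$ once in each active gain, at zero, and call the result a *leading term*. It is a polynomial in $z$ and $\bar z$. It belongs to $\mathcal E$, as a limit of one-sided difference quotients.

Let $\mathcal E_0$ be the complex span of the leading terms. Appending inactive units shows that $\mathcal E_0$ is invariant under every $G_b$. The operator $G_b$ has distinct nonzero eigenvalues on distinct frequencies. So $\mathcal E_0$ contains the individual frequency components of its members, and is invariant under $G_b^{-1}$. A single active unit has leading term $-y^*(1-y^*)G_bY$. Hence $z_k,\bar z_k\in\mathcal E_0$.

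Let $F$ and $F'$ be the leading terms of two units in disjoint cascades. Append an active unit with links of weight one to both. In its derivative with respect to its own gain, only the quadratic term involves both cascades. Its leading term is therefore
$$2G_2\big[Y\,(G_2F)(G_2F')\big].$$
By bilinearity, $YFF'\in\mathcal E_0$ for all $F,F'\in\mathcal E_0$.

If $F$ has the form (11), the component of $YF\bar z_l$ of frequency $\omega_k$ is $|z_l|^2F$. By induction, all monomials (11) lie in $\mathcal E_0$. ∎
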